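\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\med}{\mathrm{med}}
\newcommand{\wm}{\mathrm{wm}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{Strategyproof Proxy Voting on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In proxy voting on the line, $m$ proxies declare positions and every other voter delegates to the nearest one. Proxies can manipulate the weighted median. We ask whether any rule can use the delegated votes and still keep the proxies truthful.

We show that a deterministic rule that is strategyproof for proxies ignores the delegations entirely. Lotteries can do better when voters minimize their expected distance to the outcome. Suppose that followers outnumber proxies, all voters lie in $[0,1]$, and the proxies are sampled from a known density that is bounded away from zero and infinity. Then the smallest expected distance from the population median that a strategyproof rule can guarantee is $\Theta(1/\sqrt m)$. Any strategyproof rule with vanishing error must depend on this density, and must sometimes select an outcome more extreme than every proxy.

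The $\Omega(1/\sqrt m)$ bound also holds, in the worst case over populations, when the proxies are a random sample of the population. There, strategyproofness cancels the faster convergence that delegation is known to provide.

\keywords{Computational Social Choice \and Proxy Voting \and Strategyproofness \and Randomized Mechanisms.}
\end{abstract}

\section{Introduction}

Many collective decisions are left to the few people who take the time to vote. Even if these $m$ active voters are a random sample of the population, their median typically misses the population median by order $1/\sqrt m$. If they are a biased sample, the error need not vanish at all.

Proxy voting addresses both problems. Each inactive voter (a follower) passes their vote to the nearest active voter (a proxy), and the outcome is the weighted median of the proxies. \citet{cohensius} observed that this elects the proxy closest to the population median. For symmetric populations with positive density around the median, they proved that it reduces the error to $O(1/m)$.

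This guarantee assumes that proxies declare their true positions. \citet{bielous} showed that the weighted median gives followers no reason to lie, but that some proxy can manipulate whenever there are proxies on both sides of the median and none on it. They went on to study where sequences of manipulations lead.

Their result leaves open whether the fault lies with the weighted median or with delegation itself. A declared position has two roles: it is the proxy's own vote, and it is an option on every follower's ballot. A rule that discards the delegations and takes the median of the proxies is strategyproof, but it gains nothing from delegation. We therefore ask: \emph{can a rule count delegated votes without rewarding proxies for lying, and how accurate can such a rule be?}

\subsection{Related Work}

The closest works are the two above, and we use their model. \citet{anshelevich} let a designer choose the positions of proxies, and \citet{feldman} study truthful rules for voters who choose among candidates at known positions. In both, the options on the ballot are not strategic. Strategic candidates may withdraw in the model of \citet{dutta}, and choose positions under a given voting rule in that of \citet{sabato}. We know of no earlier result on the class of all rules that are strategyproof for proxies.

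Without delegation, deterministic strategyproof rules on the line are described by \citet{moulin}. Lotteries for voters who minimize expected distance were studied by \citet{procaccia}, and the statistical cost of truthfulness by \citet{caragiannis}.

Our rule borrows three ideas. A fair lottery between the ends of an interval gives the same cost to everyone inside it; see \citet{fotakis}, and \citet{filos} for a related two-point lottery. Deliberate waste can replace payments, as in money burning~\citep{hartline}. A rarely used bad outcome can make an accurate rule exactly truthful~\citep{nissim}. In our setting there is no money, and the rule cannot restrict anyone's reaction to the outcome, so every penalty must be part of the common outcome.

\subsection{Contribution and Paper Structure}

We measure error by the expected distance from the median of all voters, in the worst case over followers' positions in $[0,1]$. In the lower bounds for this measure, followers outnumber proxies. From the second item on, voters minimize expected distance.
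\begin{itemize}
\item A deterministic rule that is strategyproof for proxies ignores the followers. So does a lottery that is strategyproof for proxies in the sense of stochastic dominance. [Section~\ref{sec:limits}]
\item A lottery that is strategyproof for proxies and always stays between the extreme proxies has error at least $1/30$, however many proxies there are and wherever in $[0,1]$ they stand. [Section~\ref{sec:limits}]
\item If outcomes may be anywhere in $\R$, there are lotteries that use the delegations and are strategyproof for both proxies and followers. [Section~\ref{sec:rule}]
\item Given any closed, permutation-invariant set of anticipated proxy profiles, these lotteries come arbitrarily close to a factor $8$ of the best strategyproof error, or do better. For proxies sampled from a known density bounded away from $0$ and $\infty$, they attain the optimal order $\Theta(1/\sqrt m)$. Knowing the density is necessary. [Section~\ref{sec:accuracy}]
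\item If all voters are sampled from one unknown density with values in $[\frac12,\frac32]$, no strategyproof rule estimates its median at a better worst-case rate than the unweighted median of the proxies. [Section~\ref{sec:accuracy}]
\end{itemize}

\section{Model and Preliminaries}

\paragraph{Model.}
There are $m$ proxies and $n$ followers, together called voters. The followers' positions are $p\in\R^n$. A \emph{state} $s\in\R^m$ lists the positions that the proxies declare. We write $S$ for the multiset of these positions, $L$ for its minimum and $R$ for its maximum. The multisets $S_{<y}$, $S_{\le y}$, $S_{>y}$ and $S_{\ge y}$ are the corresponding parts of $S$. Two declared positions $u<v$ are \emph{adjacent} if none lies strictly between them, and then $(u,v)$ is a \emph{gap}.

\paragraph{Delegation.}
Every follower delegates to the nearest proxy~\citep{tullock}. Ties go to the left position, and then to the lowest index. The vector of the followers' choices is $\varphi(s,p)$. Moving a follower to the position of their proxy does not change this vector.

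\paragraph{Weighted median.}
The weight of a proxy is one plus the number of followers who delegate to them. The weighted median $\wm$ is the smallest declared position $x$ such that the proxies at or left of $x$ have total weight at least $(m+n)/2$. Let $\med(s,p)$ be the lower median of all $m+n$ positions. The map from a point to its nearest declared position is nondecreasing, so $\wm$ is a declared position nearest to $\med(s,p)$~\citep[Lemma~1]{cohensius}.

\paragraph{Rules.}
A \emph{rule} $f$ is a measurable map that takes a state and a vector of delegations, and returns a distribution on $\R$ with finite mean. We write $X_{s,p}$ for the random outcome at $(s,\varphi(s,p))$. The \emph{cost curve}
\[
c_{s,p}(x)=\E|X_{s,p}-x|
\]
gives the cost of a voter at $x$. It is convex and $1$-Lipschitz.

\paragraph{Strategyproofness.}
A rule is \emph{proxy-strategyproof} if
\[
c_{s,p}(s_j)\le c_{(s_{-j},t),p}(s_j)\qquad\text{for all } s\in\R^m,\ p\in\R^n,\ j \text{ and } t\in\R .
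\]
On the right-hand side, followers delegate according to the false report $t$. The rule is \emph{ordinally} proxy-strategyproof if the same holds with $\E\chi(|X-s_j|)$ as the cost, for every bounded nondecreasing $\chi$. This is the stochastic dominance notion of \citet{gibbard}. For deterministic rules the two notions coincide. A rule is \emph{strategyproof} if it is proxy-strategyproof and no follower can lower their cost by delegating to a different proxy.

\paragraph{Evaluation.}
Reports and outcomes range over $\R$, but we evaluate accuracy on voters in $[0,1]$. The \emph{error} of $f$ at $s\in[0,1]^m$ is
\[
\err_f(s)=\sup_{p\in[0,1]^n}c_{s,p}\bigl(\med(s,p)\bigr).
\]
If $n>m$ and all followers are at one point, that point is the median.

Let $s_{(1)}\le\dots\le s_{(m)}$ be the sorted positions, and set $s_{(0)}=0$ and $s_{(m+1)}=1$. With truthful proxies, the error of the weighted median is at most $\max_k(s_{(k+1)}-s_{(k)})$. For proxies sampled from a density bounded away from zero, this is $O(\log m/m)$ in expectation.

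\section{Limits of Strategyproof Delegation}\label{sec:limits}

\subsection{Deterministic and Ordinal Rules}

A proxy can capture a follower near the boundary of their constituency by an arbitrarily small move. Hence a strategyproof rule must make the proxy indifferent to having that follower. The rule cannot tell who is near the boundary, so the indifference extends to all followers.

\begin{lemma}\label{lem:indifference}
Let $\chi$ be $1$-Lipschitz, and suppose that no proxy $j$ can ever lower $\E\chi(|X-s_j|)$ by misreporting. Let $u<v$ be adjacent in $s$. Let $p$ and $p'$ differ only in that $p_i=u$ and $p'_i=v$. Then
\[
\E\chi(|X_{s,p}-x|)=\E\chi(|X_{s,p'}-x|)\qquad\text{for } x\in\{u,v\}.
\]
\end{lemma}
\begin{proof}
Let $j$ be a proxy at $u$. For follower positions $q$, let
\[
U_q(t)=\E\chi(|X_{(s_{-j},t),q}-t|).
\]
A proxy at $t$ does not gain by reporting $t'$, so $U_q(t)\le U_q(t')+|t-t'|$. Thus $U_q$ is $1$-Lipschitz.

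Let $w=(u+v)/2$ and $0<\theta<(v-u)/8$. Obtain $q$ and $q'$ from $p$ by placing Follower $i$ at $w-\theta$ and at $w+\theta$, respectively. At $s$ they induce the same delegations as $p$ and $p'$. If $j$ reports $u+3\theta$, then Follower $i$ delegates to $j$ under both $q$ and $q'$, so $U_q(u+3\theta)=U_{q'}(u+3\theta)$. Therefore
\[
|U_p(u)-U_{p'}(u)|=|U_q(u)-U_{q'}(u)|\le6\theta .
\]
Letting $\theta\to0$ proves the claim for $u$. The claim for $v$ is symmetric.\qed
\end{proof}

The next theorem assumes neither unanimity nor anonymity.

\begin{theorem}\label{thm:ordinal}
Under an ordinally proxy-strategyproof rule, the distribution of $X_{s,p}$ does not depend on $p$. In particular, this holds for every deterministic proxy-strategyproof rule.
\end{theorem}
\begin{proof}
We may assume that all followers are at declared positions. Any two such profiles are connected by moving one follower at a time between adjacent positions. So it suffices to consider $p,p',u,v$ as in Lemma~\ref{lem:indifference}.

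Apply the lemma to $\chi(d)=\min\{d,r\}$ for every $r>0$. These expectations determine the distribution of a nonnegative random variable. Hence $|X-u|$ has the same distribution under $p$ and $p'$, and so does $|X-v|$.

Let $\nu$ be the difference between the two outcome distributions, and let $A$ be a bounded Borel set. The function $\mathbf 1_A(x)+\mathbf 1_A(2u-x)$ depends only on $|x-u|$, so $\nu(2u-A)=-\nu(A)$. The same holds for $v$. Composing the two reflections gives $\nu(A)=\nu(A+2k(v-u))$ for every integer $k$. As $\nu$ is finite, the right-hand side tends to $0$ when $k\to\infty$. Thus $\nu=0$.\qed
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:indifference} also applies to the cost $(\E(X-x)^2)^{1/2}$, which is $1$-Lipschitz in $x$ when the variance is finite. Second moments about two distinct points determine the mean and the variance. So if a rule with finite variance is strategyproof for proxies with quadratic costs, followers affect neither.
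\end{remark}

\subsection{Lotteries Between the Extreme Proxies}

From now on costs are expected distances. We need two tools. The first bounds what a group of proxies can achieve together. The case $x=y$ is the partial group strategyproofness of \citet{lu}.

\begin{lemma}\label{lem:chain}
Let $f$ be proxy-strategyproof and let $x\le y$. Suppose that $s_j\in[x,y]$ whenever $s_j\ne s'_j$. Then for every $p$,
\[
c_{s',p}(y)+y\ge c_{s,p}(x)+x\qquad\text{and}\qquad c_{s',p}(x)-x\ge c_{s,p}(y)-y .
\]
\end{lemma}
\begin{proof}
Let a point $z$ travel from $x$ to $y$. Whenever it reaches a position $s_j\ne s'_j$, change the report of $j$ to $s'_j$, one proxy at a time. Consider $c(z)+z$, where $c$ is the current cost curve. It does not decrease while $z$ travels, since $c$ is $1$-Lipschitz. It does not decrease when a report changes, by proxy-strategyproofness. This gives the first inequality. The second is symmetric.\qed
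\end{proof}

The second tool shows that a steep cost curve in one gap forces large costs far away from it.

\begin{lemma}\label{lem:convex}
Let $f$ be proxy-strategyproof, and let $z_1<\dots<z_K$ be the distinct positions in $s$, with $K\ge2$. Let $c_k$ be the cost curve when all followers are at $z_k$. Let $\ell_1$ be the affine function that agrees with $c_1$ at $z_1$ and $z_2$. Then $c_k(z_K)\ge\ell_1(z_K)$ for every $k$.
\end{lemma}
\begin{proof}
For $k<K$, let $\ell_k$ be the secant of $c_k$ through $z_k$ and $z_{k+1}$. Applying Lemma~\ref{lem:indifference} with $\chi(d)=d$, once for each follower, shows that $\ell_k$ is also a secant of $c_{k+1}$. By convexity, both $c_k(z_K)$ and $c_{k+1}(z_K)$ are at least $\ell_k(z_K)$. For $k<K-1$, the functions $\ell_k$ and $\ell_{k+1}$ are consecutive secants of $c_{k+1}$, so $\ell_{k+1}(z_K)\ge\ell_k(z_K)$.\qed
\end{proof}

Call a rule \emph{confined} if $X_{s,p}\in[L,R]$ almost surely, for all $s$ and $p$. Rules that always elect a proxy are confined. So are rules whose outcome is always Pareto efficient, since the followers might be located exactly at their proxies.

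\begin{theorem}\label{thm:confined}
Let $n>m$. If $f$ is confined and proxy-strategyproof, then $\err_f(s)\ge1/30$ for every $s\in[0,1]^m$.
\end{theorem}
\begin{proof}
Placing all followers at $0$, or all at $1$, shows that $\err_f(s)\ge\max\{L,1-R\}$. It is therefore enough to prove $\err_f(s)\ge(R-L)/28$. Assume $L<R$, and rescale so that $L=0$ and $R=1$. Let $\mathbf 0$ and $\mathbf 1$ place all followers at $0$ and at $1$. We show that
\[
\eta:=\max\{c_{s,\mathbf 0}(0),\,c_{s,\mathbf 1}(1)\}\ge1/28 .
\]

Obtain $s'$ from $s$ by moving the proxies in $(0,\frac14)$ to $0$, and let $\kappa=c_{s',\mathbf 0}(0)$. Lemma~\ref{lem:chain}, applied from $s'$ to $s$ with $x=y=0$, gives $\kappa\le\eta$. In $s'$ we have $z_1=0$, $z_2\ge\frac14$ and $z_K=1$. The triangle inequality gives $c_{s',\mathbf 0}(z_2)\ge z_2-\kappa$.

Let $p$ place all followers at $\frac12$. They all delegate to one proxy, so by Lemma~\ref{lem:convex},
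\[
c_{s',p}(1)\ge\kappa+\frac{z_2-2\kappa}{z_2}\ge1-7\kappa\ge1-7\eta .
\]
Now obtain $s''$ from $s'$ by moving the proxies in $(\frac34,1)$ to $1$. Lemma~\ref{lem:chain} with $[x,y]=[\frac34,1]$ gives $c_{s'',p}(\frac34)\ge\frac34-7\eta$.

Making the two moves in the opposite order leads to the same state $s''$. The mirror argument then gives $c_{s'',p}(\frac14)\ge\frac34-7\eta$. But $|x-\frac14|+|x-\frac34|\le1$ for all $x\in[0,1]$, and $f$ is confined. Hence $\frac32-14\eta\le1$.\qed
\end{proof}

\section{Lotteries for Better Outcomes}\label{sec:rule}

By Section~\ref{sec:limits}, an accurate strategyproof rule has to randomize, and has to leave the range of the proxies. We now construct such rules. They use only the state and the weighted median, which is the information revealed by the poll studied in \citet{bielous}.

\subsection{Neighbor Lotteries}

Let $a$ and $b$ be the declared positions adjacent to $\wm$ on its left and on its right. If there is no such position, set $a=-\infty$ or $b=\infty$.

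\paragraph{The idea.}
Suppose we select $a$ or $b$ with equal probability. A voter at $x$ then pays the distance from $x$ to $[a,b]$, plus $(b-a)/2$. For a fixed median, a proxy who moves into $[a,b]$ can only shrink it. This does not reduce the first term, but it does reduce the second.

We therefore replace the second term by a constant $\rho$. A small probability of very extreme outcomes adds the same cost to every proxy, and so makes up the difference. This fails if $b-a>2\rho$, because the difference is then negative. However, an unexpectedly wide gap means that unexpectedly many proxies stand on one side of it. The rule detects such a crowd and raises the cost at points beyond it. No proxy's own cost is affected by their presence in a crowd.

\paragraph{Parameters.}
Fix $\eps\in(0,\frac12]$, $\rho\ge0$ and an \emph{alarm} $\psi$. This is a measurable function from finite multisets of reals to $[0,\infty]$ that satisfies $\psi(\varnothing)=0$ and does not decrease when elements are added. The pair $(\rho,\psi)$ is \emph{admissible} if, in every state, every gap $(u,v)$ with $\psi(S_{\le u})<1$ and $\psi(S_{\ge v})<1$ satisfies
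\begin{equation}\label{eq:admissible}
2(v-u)\le2\rho+\int_L^u\psi(S_{<y})\,dy+\int_v^R\psi(S_{>y})\,dy .
\end{equation}

\paragraph{The rule.}
Define
\begin{align*}
\alpha(y)&=\begin{cases}0&\text{if } y\le L,\\ \min\{1-\eps,\ \eps+\psi(S_{<y})\}\quad&\text{if } L<y\le b,\\ 1-\eps&\text{if } y>b,\end{cases}\\
\beta(y)&=\begin{cases}1-\eps&\text{if } y<a,\\ \min\{1-\eps,\ \eps+\psi(S_{>y})\}\quad&\text{if } a\le y<R,\\ 0&\text{if } y\ge R.\end{cases}
\end{align*}
Both are constant on each gap. The function $\alpha$ is nondecreasing and $\beta$ is nonincreasing. Let
\[
g(x)=\rho+\int_{-\infty}^x\alpha(y)\,dy+\int_x^\infty\beta(y)\,dy,\qquad
\bar x=\frac{L+R+g(L)-g(R)}2,
\]
and let $C(x)=\max\{g(x),|x-\bar x|\}$. The \emph{neighbor lottery} selects an outcome with distribution function $(1+C'_+)/2$, where $C'_+$ is the right derivative of $C$.

To see that this is well defined, note that $g$ is convex and piecewise linear, with slopes in $[-1+\eps,1-\eps]$. So $C$ is convex and piecewise linear, and equals $|x-\bar x|$ for large $|x|$. Hence $(1+C'_+)/2$ is a distribution function with finite support.

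Its cost curve has the same right derivative as $C$, so the two differ by a constant. For both curves, the values at $x$ and $-x$ sum to $2x$ when $x$ is large. Therefore \emph{the cost curve of the neighbor lottery is $C$}.

\begin{example}\label{ex:lottery}
Let $s=(0,\frac14,\frac12,\frac34,1)$, with six followers at $0.6$. Then $\wm=\frac12$. Under the weighted median rule, the proxy at $1$ gains by reporting $0.6$.

Take $\eps=0.1$ and $\rho=\frac14$. Let $\psi$ be $0$ on the submultisets of $\{0,\frac14,\frac12,\frac34,1\}$ and $\infty$ elsewhere. The neighbor lottery selects $\frac14$ and $\frac34$ with probability $0.4$ each. It selects $-\frac12$, $0$, $1$ and $\frac32$ with probability $0.05$ each. The proxy at $1$ has cost $0.55$, and reporting $0.6$ raises this cost to $0.67$.
\end{example}

\subsection{Strategyproofness of Neighbor Lotteries}

We first show that a truthful proxy's cost is given by $g$.

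\begin{lemma}\label{lem:realize}
Let $(\rho,\psi)$ be admissible. For every state and all delegations, $g(x)\ge x-\bar x$ for $x\le R$, and $g(x)\ge\bar x-x$ for $x\ge L$. In particular, $C=g$ on $[L,R]$.
\end{lemma}
\begin{proof}
By the definition of $\bar x$, both $g(R)-(R-\bar x)$ and $g(L)-(\bar x-L)$ equal
\[
P:=\frac{g(L)+g(R)-(R-L)}2=\rho+\frac12\int_L^R(\alpha+\beta-1).
\]
As $g$ is $1$-Lipschitz, it suffices to show that $P\ge0$.

Call a gap \emph{slack} if both $\alpha$ and $\beta$ are below $1-\eps$ on it. Slack gaps lie in $[a,b]$, so there are at most two. On any other gap $\alpha+\beta\ge1$, because both functions are at least $\eps$. If no gap is slack, we are done.

Otherwise, let $(u,v)$ be a longest slack gap. It satisfies $\psi(S_{\le u})<1$ and $\psi(S_{\ge v})<1$, so \eqref{eq:admissible} applies. By monotonicity, $\alpha(y)=\eps+\psi(S_{<y})<1-\eps$ on $(L,u)$. So on a gap to the left of $u$, the integrand $\alpha+\beta-1$ equals $\psi(S_{<y})$ if the gap is not slack, and is at least $\psi(S_{<y})-1$ if it is. The same holds to the right of $v$ with $\psi(S_{>y})$. On $(u,v)$ the integrand is at least $-1$. The slack gaps have total length at most $2(v-u)$, and therefore
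\[
\int_L^R(\alpha+\beta-1)\ge\int_L^u\psi(S_{<y})\,dy+\int_v^R\psi(S_{>y})\,dy-2(v-u)\ge-2\rho .
\]
Hence $P\ge0$.\qed
\end{proof}

The next lemma accounts for the way followers react to a false report.

\begin{lemma}\label{lem:monotone}
Fix $p$ and $y$. Let $s,s'$ be states, and let $\alpha,\beta$ and $\alpha',\beta'$ be their functions when followers delegate to the nearest proxy. If $S_{<y}\subseteq S'_{<y}$, then $\alpha(y)\le\alpha'(y)$. If $S_{>y}\subseteq S'_{>y}$, then $\beta(y)\le\beta'(y)$.
\end{lemma}
\begin{proof}
Since $\psi$ is monotone, for the first claim we only need that $y>b$ implies $y>b'$. The inequality $y>b$ means that some declared position lies strictly between $\wm$ and $y$. This requires two distinct values in $S_{<y}$. Let $z_1>z_2$ be the two largest. Then $y>b$ is equivalent to $\wm<z_1$, that is, to
\[
\bigl|\{j:s_j<z_1\}\bigr|+\bigl|\{i:p_i\le(z_1+z_2)/2\}\bigr|\ge(m+n)/2 .
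\]
The left-hand side depends on the state only through $S_{<y}$. When this multiset grows, $z_1$ and $z_2$ do not decrease, and neither do the two counts.

For the second claim, let $z_1<z_2$ be the two smallest values in $S_{>y}$. Then $y<a$ is equivalent to
\[
\bigl|\{j:s_j>z_1\}\bigr|+\bigl|\{i:p_i>(z_1+z_2)/2\}\bigr|>(m+n)/2,
\]
and the same argument applies.\qed
\end{proof}

\begin{theorem}\label{thm:rule}
If $(\rho,\psi)$ is admissible, then the neighbor lottery is strategyproof for proxies and followers at all positions in $\R$. Its error at $s\in[0,1]^m$ is at most
\[
\rho+\eps+\psi(S)+\max\{L,1-R\}.
\]
\end{theorem}
\begin{proof}
Primes denote quantities after a deviation.

\emph{Proxies.} Suppose that a proxy at $x=s_j$ changes their report. This proxy is not counted in $S_{<y}$ for $y\le x$, so $S_{<y}\subseteq S'_{<y}$ for these $y$. Likewise, $S_{>y}\subseteq S'_{>y}$ for $y\ge x$. Lemma~\ref{lem:monotone} gives $g(x)\le g'(x)$. Since $x\in[L,R]$, Lemma~\ref{lem:realize} gives
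\[
C(x)=g(x)\le g'(x)\le C'(x).
\]

\emph{Followers.} Suppose that a follower at $x$ delegates to another proxy. This matters only if the weighted median changes. Assume $\wm'<\wm$; the other case is symmetric. The weight strictly left of $\wm$ has increased, so the follower's nearest proxy is at or right of $\wm$. Hence $x>a\ge L$.

The state is unchanged, while $a'\le a$ and $b'\le b$. Thus $\alpha'\ge\alpha$ and $\beta'\le\beta$ everywhere, and $\beta'=\beta$ on $[a,\infty)$. It follows that $g'(x)\ge g(x)$. It also follows that $g'(L)\le g(L)$ and $g'(R)\ge g(R)$, so $\bar x'\le\bar x$. By Lemma~\ref{lem:realize},
\[
C(x)=\max\{g(x),x-\bar x\}\le\max\{g'(x),x-\bar x'\}\le C'(x).
\]

\emph{Error.} Let $\mu=\med(s,p)\in[0,1]$, and let $x$ be the point of $[L,R]$ closest to $\mu$. As $\wm$ is a declared position nearest to $\mu$, both $\mu$ and $x$ lie in $(a,b)$. So $\alpha\le\eps+\psi(S)$ on $(L,x)$, and $\beta\le\eps+\psi(S)$ on $(x,R)$. Hence
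\[
C(\mu)\le g(x)+|\mu-x|\le\rho+(\eps+\psi(S))(R-L)+\max\{L,1-R\}.
\]
Since $R-L\le1$, the bound follows.\qed
\end{proof}

\begin{remark}
If $a$ and $b$ are finite, the slope of $C$ jumps by at least $1-2\eps-\psi(S)$ at each of them. So with at least this probability, the outcome is one of the two neighbors of the weighted median.
\end{remark}

\section{Optimal Accuracy}\label{sec:accuracy}

The alarm encodes what the designer expects about the proxies. Wrong expectations may harm accuracy, but by Theorem~\ref{thm:rule} they never harm incentives. In this section we choose the alarm for two kinds of expectations, and prove matching lower bounds.

The lower bounds all use a state with a wide gap. The rule cannot see where in the gap the followers are. The gap can then be filled either by proxies from the left or by proxies from the right, and Lemma~\ref{lem:chain} limits how far each group can pull the outcome.

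\begin{lemma}\label{lem:two}
Let $f$ be proxy-strategyproof and $u<v$. Let $s',s''$ be states such that every $j$ satisfies $s''_j\le u$ or $s'_j\ge v$. Define $s^\circ_j=s''_j$ if $s''_j\le u$, and $s^\circ_j=s'_j$ otherwise.
\begin{enumerate}
\item[(a)] If $\varphi(s^\circ,p')=\varphi(s^\circ,p'')$, then for all $x'\ge u$ and $x''\le v$,
\[
c_{s',p'}(x')+c_{s'',p''}(x'')\ge x''-x' .
\]
\item[(b)] If $n>m$, $u,v\in[0,1]$ and $s',s''\in[0,1]^m$, then
\[
\err_f(s')+\err_f(s'')\ge(v-u)/2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At $s^\circ$, both follower profiles yield the same lottery. Let $\xi$ be its mean. Its cost curve is at least $|x-\xi|$ at every $x$.

In $s^\circ$, the proxies whose reports differ in $s'$ are at or left of $u\le x'$. So the first inequality of Lemma~\ref{lem:chain} gives $c_{s',p'}(x')+x'\ge\xi$. The proxies whose reports differ in $s''$ are at or right of $v\ge x''$. So the second inequality gives $c_{s'',p''}(x'')-x''\ge-\xi$. Add the two.

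(b) No proxy of $s^\circ$ lies in $(u,v)$. So among the points $u$, $(u+v)/2$ and $v$, some two consecutive ones $x'<x''$ delegate to the same proxy. Apply (a), with all followers at $x'$ in $p'$ and at $x''$ in $p''$.\qed
\end{proof}

\subsection{Anticipated States}

Let $T\subseteq[0,1]^m$ be nonempty, closed, and invariant under permuting the proxies. Its \emph{width} is
\[
\omega(T)=\max\bigl\{s'_{(k+1)}-s''_{(k)}\ :\ s',s''\in T,\ 0\le k\le m\bigr\}.
\]
Restricting the maximum to $s'=s''$ gives the largest spacing, which bounds the error of the weighted median with truthful proxies. Under strategyproofness, spacings between different states count as well.

\begin{theorem}\label{thm:width}
Let $n>m$. Every proxy-strategyproof rule has error at least $\omega(T)/4$ at some state of $T$. For every $\eps\in(0,\frac12]$, there is a strategyproof neighbor lottery with error at most $2\omega(T)+\eps$ at all states of $T$.
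\end{theorem}
\begin{proof}
Take sorted states $s',s''\in T$ and an index $k$ that attain the width. Lemma~\ref{lem:two}(b) with $u=s''_{(k)}$ and $v=s'_{(k+1)}$ gives the lower bound.

For the upper bound, let $\rho=\omega(T)$. Let $\psi$ be $0$ on every multiset that is contained in a state of $T$, and $\infty$ on all others. Consider a gap $(u,v)$ of any state, with $\psi(S_{\le u})=\psi(S_{\ge v})=0$, and let $k=|S_{\le u}|$. Some $s''\in T$ has $s''_{(k)}\le u$, and some $s'\in T$ has $s'_{(k+1)}\ge v$. Thus $v-u\le\rho$, and $(\rho,\psi)$ is admissible. On $T$ we have $\psi(S)=0$ and $\max\{L,1-R\}\le\omega(T)$. Now apply Theorem~\ref{thm:rule}.\qed
\end{proof}

\begin{example}
If each $s_{(k)}$ is known to be within $D$ of $k/(m+1)$, the width is at most $2D+1/(m+1)$.

In contrast, let $m$ be even, and suppose we only know that all spacings are at most $2/m$. Half of the proxies may be at $0$, or half may be at $1$, so the width is $1$. Here the weighted median has error at most $2/m$ with truthful proxies, while no proxy-strategyproof rule guarantees less than $1/4$.
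\end{example}

\subsection{Sampled Proxies}

Let $G$ be a distribution on $[0,1]$ with density between $\gamma>0$ and $\Gamma$. Note that $\gamma\le1\le\Gamma$. The proxies are now independent samples from $G$. The followers remain arbitrary, so the proxies need not represent them.

\begin{theorem}\label{thm:sampled}
Let $s\sim G^m$.
\begin{enumerate}
\item[(a)] For $m\ge4$ and every $n$, there is a strategyproof neighbor lottery $f$, which depends on $G$, with $\E\,\err_f(s)\le181\,\Gamma/(\gamma\sqrt m)$.
\item[(b)] For $n>m\ge1600(\Gamma/\gamma)^2$, every proxy-strategyproof rule $f$ has $\E\,\err_f(s)\ge1/(40\,\Gamma\sqrt m)$.
\end{enumerate}
\end{theorem}

\paragraph{A graded alarm.}
Applying Theorem~\ref{thm:width} to a set of likely states would lose a factor of order $\sqrt{\log m}$. To avoid this, we let the alarm grow gradually and use dyadic chaining.

Let $q=\lfloor\log_4m\rfloor$ and $h=2^{-q}$, so that $1/\sqrt m\le h<2/\sqrt m$. A \emph{cell of level $r$} is an interval $[i2^{-r},(i+1)2^{-r}]$ with $i\in\mathbb Z$. Let $\tau_r=2\Gamma h\,r2^{-r/2}$. Then $\tau_r\le2.2\,\Gamma h$ and $\sum_{r\ge1}\tau_r\le17\,\Gamma h$.

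If a multiset $A$ has an element outside $[0,1]$, set $\psi(A)=\infty$. Otherwise, let $\psi(A)$ be the least nonnegative number such that
\begin{equation}\label{eq:alarm}
\frac{|A\cap I|}m\le G(I)+\tau_r+\frac\gamma8\,2^{-r}\psi(A)
\end{equation}
for every cell $I$ of every level $r\in\{1,\dots,q\}$.

\begin{lemma}\label{lem:graded}
Let $m\ge4$ and $\rho=84\,\Gamma h/\gamma$. Then $(\rho,\psi)$ is admissible, and $\E\psi(S)\le5\,\Gamma h/\gamma$ when $s\sim G^m$.
\end{lemma}
\begin{proof}
Let $(u,v)$ be a gap with $\psi(S_{\le u})<1$ and $\psi(S_{\ge v})<1$. Then all proxies are in $[0,1]$. For $0\le r\le q+1$, let
\[
u_r=(\lfloor2^ru\rfloor-1)2^{-r}.
\]
We have $u_0\le0$, $u_r<u$ and $u-u_q<2h$. Each interval $[u_{r-1},u_r]$ is the union of one or two cells of level $r$.

Let $1\le r\le q$. For $y\in(u_r,u_{r+1})$, all proxies in $[u_{r-1},u_r]$ belong to $S_{<y}$. Apply \eqref{eq:alarm} to $S_{<y}$ and average over these $y$. Since $u_{r+1}-u_r\ge2^{-r-1}$, we get
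\[
\frac{|S\cap[u_{r-1},u_r]|}m\le G([u_{r-1},u_r])+2\tau_r+\frac\gamma2\int_{u_r}^{u_{r+1}}\psi(S_{<y})\,dy .
\]
The remaining interval $[u_q,u]$ is covered by two cells of level $q$. By \eqref{eq:alarm}, each contains at most $4\Gamma hm$ elements of $S_{\le u}$. Summing, and using $\psi(S_{<y})=0$ for $y\le L$,
\[
\frac{|S_{\le u}|}m\le G([0,u])+42\,\Gamma h+\frac\gamma2\int_L^u\psi(S_{<y})\,dy .
\]
The reflection $x\mapsto1-x$ maps cells to cells, so the mirror bound holds for $|S_{\ge v}|/m$. The two left-hand sides sum to $1$. Therefore
\[
\gamma(v-u)\le G((u,v))\le84\,\Gamma h+\frac\gamma2\left(\int_L^u\psi(S_{<y})\,dy+\int_v^R\psi(S_{>y})\,dy\right).
\]
Multiplying by $2/\gamma$ gives \eqref{eq:admissible}.

For the expectation, let $I$ be a cell of level $r\le q$. Put $Z_I=|S\cap I|/m-G(I)$ and $\lambda=2^{r/2}/(\Gamma h)$. Then $\lambda\le h^{-3/2}\le m$ and $\lambda\tau_r=2r$. As $|S\cap I|$ is binomial,
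\[
\E e^{\lambda Z_I}\le\exp\bigl(mG(I)(e^{\lambda/m}-1-\lambda/m)\bigr)\le\exp\bigl(G(I)\lambda^2/m\bigr)\le e .
\]
Since $t^+\le e^{\lambda t-1}/\lambda$ for all $t$, it follows that $\E(Z_I-\tau_r)^+\le e^{-2r}/\lambda$.

Almost surely, only the $2^r$ cells of level $r$ inside $[0,1]$ contain proxies. The alarm $\psi(S)$ is the maximum of $(8/\gamma)2^r(Z_I-\tau_r)^+$ over these cells and over $r$. Bounding the maximum by the sum,
\[
\E\psi(S)\le\frac{8\Gamma h}\gamma\sum_{r\ge1}\bigl(2^{3/2}e^{-2}\bigr)^r\le\frac{5\Gamma h}\gamma ,
\]
as claimed.\qed
\end{proof}

\paragraph{Undetectable gaps.}
For the lower bound, observe that a gap of width about $1/\sqrt m$ can be filled by about $\sqrt m$ proxies. Taking that many from one side is within sampling noise. We make this precise by Le Cam's two-point method~\citep[Chapter~2]{tsybakov}.

\begin{lemma}\label{lem:coupling}
Let $f$ be proxy-strategyproof and $m\ge1600(\Gamma/\gamma)^2$. Let $x_0$ be the median of $G$, let $\delta=1/(20\,\Gamma\sqrt m)$, and let $J=[x_0-\delta,x_0+\delta]$. Let $G',G''$ be atomless distributions that agree with $G$ outside $J$. Let $H',H''$ be distributions that agree with each other outside $J$. Draw $(s',p')\sim(G')^m\times(H')^n$ and $(s'',p'')\sim(G'')^m\times(H'')^n$. Then for all $x'<x''$ in $J$,
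\[
\E\,c_{s',p'}(x')+\E\,c_{s'',p''}(x'')\ge(x''-x')/2 .
\]
\end{lemma}
\begin{proof}
Let $u=x_0-\delta$ and $v=x_0+4\delta$. The point $x_0$ is at distance at least $1/(2\Gamma)$ from $0$ and from $1$, so $[u-\delta,v]\subseteq[0,1]$.

The indicators of the events $s'_j<v$ are independent with mean $\pi'=G([0,v])$. Those of the events $s''_j\le u$ are independent with mean $\pi''=G([0,u])$. We have $|\pi'-\pi''|\le1/(4\sqrt m)$ and $|\pi''-\frac12|\le1/800$. So the Kullback--Leibler divergence between the two indicator vectors is at most
\[
\frac{m(\pi'-\pi'')^2}{\pi''(1-\pi'')}<0.251 .
\]
By Pinsker's inequality, their total variation distance is at most $\sqrt{0.251/2}<0.36$. Couple $s'$ and $s''$ so that the two vectors are equal with probability at least $0.64$. Independently, couple the followers so that for every $i$, either $p'_i=p''_i$ or both lie in $J$.

The probability that $s''$ has no proxy in $[u-\delta,u]$ is at most $e^{-\gamma\delta m}\le e^{-2}<0.14$. So with probability at least $\frac12$, there is such a proxy and the indicator vectors are equal.

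On this event, $s'$ and $s''$ satisfy the hypothesis of Lemma~\ref{lem:two}. The state $s^\circ$ has a proxy in $[x_0-2\delta,x_0-\delta]$ and none in $(x_0-\delta,x_0+4\delta)$. Hence all points of $J$ delegate to the same proxy, and $\varphi(s^\circ,p')=\varphi(s^\circ,p'')$. By Lemma~\ref{lem:two}(a), the two costs sum to at least $x''-x'$. Outside this event they are nonnegative.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sampled}]
(a) Use the pair from Lemma~\ref{lem:graded}, with $\eps=h$. Since $\Pr[L>t]\le e^{-\gamma mt}$, we have $\E L\le1/(\gamma m)$. The same holds for $1-R$. By Theorem~\ref{thm:rule},
\[
\E\,\err_f(s)\le\frac{84\,\Gamma h}\gamma+h+\frac{5\,\Gamma h}\gamma+\frac2{\gamma m}\le\frac{181\,\Gamma}{\gamma\sqrt m}.
\]

(b) Apply Lemma~\ref{lem:coupling} with $G'=G''=G$, $x'=x_0-\delta$ and $x''=x_0+\delta$. Let $H'$ and $H''$ be point masses at $x'$ and $x''$. As $n>m$, these points are the medians. Thus $2\,\E\,\err_f(s)\ge\delta$.\qed
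\end{proof}

The dependence on $G$ in part (a) cannot be avoided. No sequence of proxy-strategyproof rules has vanishing error for two different densities.

\begin{proposition}
Let $n>m$, and let $G',G''$ have positive densities on $[0,1]$, with quantile functions $Q',Q''$. For every proxy-strategyproof rule $f$ and every $t\in(0,1)$,
\[
\E_{s\sim(G')^m}\,\err_f(s)+\E_{s\sim(G'')^m}\,\err_f(s)\ge|Q'(t)-Q''(t)|/2 .
\]
\end{proposition}
\begin{proof}
We may assume that $u:=Q''(t)<v:=Q'(t)$. Draw $t_1,\dots,t_m$ independently and uniformly from $(0,1)$, and set $s'_j=Q'(t_j)$ and $s''_j=Q''(t_j)$. If $t_j\le t$ then $s''_j\le u$, and otherwise $s'_j\ge v$. Apply Lemma~\ref{lem:two}(b) and take expectations.\qed
\end{proof}

\subsection{Representative Proxies}

The lower bounds so far place all followers at a single point. In the model of \citet{cohensius}, proxies and followers come from the same population. The rate cannot be improved there either.

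\begin{theorem}\label{thm:representative}
Let $m\ge1600$ and let $n$ be arbitrary. For every proxy-strategyproof rule, there is a distribution $F$ on $[0,1]$ with density in $[\frac12,\frac32]$ and the following property. If all voters are drawn independently from $F$, then the expected distance between the outcome and the median of $F$ is at least $1/(120\sqrt m)$.
\end{theorem}
\begin{proof}
Let $G$ be uniform, so that $\delta=1/(20\sqrt m)$ and $J=[\frac12-\delta,\frac12+\delta]$. Let $F'$ have density $\frac32$ on the left half of $J$, density $\frac12$ on the right half, and density $1$ elsewhere. Let $F''$ be its mirror image. Their medians are $x'=\frac12-\frac\delta3$ and $x''=\frac12+\frac\delta3$. Apply Lemma~\ref{lem:coupling} with $G'=H'=F'$ and $G''=H''=F''$. The two expected distances sum to at least $\delta/3$, so one of them is at least $\delta/6$.\qed
\end{proof}

The unweighted median of the proxies is strategyproof, and for every such $F$ its expected distance from the median is $O(1/\sqrt m)$. So when proxies are representative, a strategyproof rule gains at most a constant factor from delegation, in the worst case over these populations.

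\section{Conclusions and Future Work}

The manipulability of the weighted median is shared by every deterministic rule that responds to nearest-proxy delegation. With voters who minimize expected distance, lotteries can respond to it and remain strategyproof. To be accurate, they need advance information about the proxies and the freedom to select extreme outcomes. Of the two benefits of delegation, one survives. A strategyproof rule can overcome the bias of proxies drawn from a known density, wherever in $[0,1]$ the followers are. It cannot improve on the rate $1/\sqrt m$.

Several questions remain. We did not optimize constants, and the exact value in Theorem~\ref{thm:width} is open. Our positive results concern deviations by single voters, and it would be interesting to study coalitions. Finally, our lower bounds use the fact that each follower names only one proxy. A ranking of all proxies can reveal where a follower stands inside a wide gap, so ranked delegation may allow smaller error or require less advance information.

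\end{document}
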